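# Exact Risk and Client-Wise Minimax Rates in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard formulation of personalized federated learning (PFL) pulls $m$ local models toward a global model with a quadratic penalty of strength $\lambda$. Yu et al. (2025) bounded its statistical error for smooth, strongly convex losses and showed that it is rate-optimal when the condition number $\kappa$ is a constant. We strengthen their theorem under the same assumptions. For every $\lambda$, we determine the worst-case error up to a universal factor, and exactly as $m\to\infty$. We then find the minimax rate of each client when sample sizes, noise levels, curvatures and heterogeneity radii all differ across clients. The case of unequal radii was left open by Yu et al. For clients with common radius $R$ and local estimation error $a^2$, the rate is
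$$a^2/m+\min\{\kappa R^2,\ aR,\ a^2\}.$$
In the middle regime, both pooled and local training can be suboptimal by an unbounded factor. The minimax lower bound is tight once the dimension is of order $\log m$, and tight up to a factor $\log^2m$ from dimension three on. Finally, under a fourth-moment condition, a data-driven $\lambda$ attains this rate on average over clients without knowledge of $R$ or $\kappa$.

## 1. Introduction

Federated learning lets many clients train together without sharing their data. When their distributions differ, one shared model is biased, while separate models are noisy. PFL moves between these options, most commonly by penalizing the squared distance from each local model to a global one.

The main statistical question is how the penalty strength $\lambda$ affects each client. Yu et al. (2025, Theorem 1) study $m$ clients with $n$ samples each, whose optimal models lie within distance $R$ of their mean. Write $a=\rho/(\mu\sqrt n)$, where $\rho^2$ is the gradient variance and $\mu$ the strong convexity parameter. Their bound on the mean squared error tends to $4a^2$ as $\lambda\to0$, and to $48a^2/m+(48\kappa^2+3)R^2$ as $\lambda\to\infty$. With $\rho$, $\mu$ and $\kappa$ treated as constants, this matches the lower bound of Chen et al. (2023).

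Treating $\kappa$ as a constant hides the benefit of personalization. In that regime one of the endpoints $\lambda\in\{0,\infty\}$ is already rate-optimal, and $\lambda$ changes the bound on communication rounds only by a constant. This paper tracks every parameter. Its contributions are as follows.

- **Exact Statistical Accuracy.** We replace the upper bound of Yu et al. by two-sided bounds for every $\lambda$, which agree in the leading constant as $m\to\infty$ (Theorem 1). For large $\lambda$, heterogeneity costs order $\kappa R^2$ rather than $\kappa^2R^2$.

- **Minimax Rates for Arbitrary Clients.** We determine each client's minimax rate when all problem parameters are client-specific, and show that one regularized problem attains all these rates simultaneously (Theorem 2). This answers the question on client-specific heterogeneity in Appendix A.1 of Yu et al. Even for identical parameters, the lower bound improves the known one by a factor as large as $\sqrt\kappa\wedge m$.

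- **Data-Driven Personalization.** A plug-in choice of $\lambda$ attains the optimal client-averaged rate without knowing the heterogeneity or the curvature, and without a logarithmic loss (Theorem 3).

## 2. Related Works

Shrinking task parameters toward a common mean goes back to Evgeniou and Pontil (2004). Its optimization in federated settings was studied by Hanzely and Richtárik (2020) and, through Moreau envelopes, by T. Dinh et al. (2020).

The closest statistical results are those of Yu et al. (2025) and Chen et al. (2023). Chen et al. prove the lower bound $1/(mn)+R^2\wedge n^{-1}$ and conclude that pooled or local training is always rate-optimal, up to problem-dependent constants. For bounded losses on a bounded domain, they also bound the client-averaged excess risk of pooling with heterogeneity term $LR^2$, and the risk of a proximal method with heterogeneity term $R/\sqrt n$. Denevi et al. (2019) obtain an $R/\sqrt n$ term for convex Lipschitz losses, with a penalty of order $1/(R\sqrt n)$. Upper bounds of this shape, and this scaling of the penalty, are therefore not new. We prove such bounds for each client without boundedness assumptions, and show that no estimator can improve them.

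Duan and Wang (2023) use unsquared penalties to adapt to unknown similarity and to outlier tasks, at a logarithmic cost. Tian et al. (2026) study limits under contamination, and Kim (2026) treats multi-task regression without eigenvalue lower bounds. In classification, Hanneke and Kpotufe (2022) show that optimal procedures keep the best-ranked sources and discard the rest, a feature shared by our weights. To our knowledge, none of these works determines the minimax dependence on the condition number for the class studied here.

Our lower bound uses two classical ideas: priors with matching moments (Lepski et al., 1999) and bounded independence from linear codes (Alon et al., 1986).

**Notation.** We write $[m]=\{1,\dots,m\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A bar denotes an average over clients. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

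## 3. Preliminaries

Client $i\in[m]$ holds $n_i$ i.i.d. samples $z_{il}\sim\mathcal D_i$, independent across clients. Its empirical risk and its target are
$$f_i(w)=\frac1{n_i}\sum_{l=1}^{n_i}\ell(w,z_{il}),\qquad w_i^\star=\arg\min_{w\in\mathbb R^d}\mathbb E_{z\sim\mathcal D_i}\ell(w,z).$$
For a probability vector $p$ and penalties $\lambda_i>0$, we study
$$\min_{w_g,w_1,\dots,w_m}\ \sum_{i=1}^m p_i\Big(f_i(w_i)+\frac{\lambda_i}2\|w_g-w_i\|^2\Big).\tag{1}$$
Denote the solution by $\tilde w_g,\tilde w_1,\dots,\tilde w_m$. Each $\tilde w_i$ minimizes $f_i(w)+\frac{\lambda_i}2\|\tilde w_g-w\|^2$, and we take this as its definition when $p_i=0$.

We use the assumptions of Yu et al., allowing their constants to depend on the client.

**Assumption 1 (Smoothness).** The loss $\ell(\cdot,z)$ is $L_i$-smooth for $\mathcal D_i$-almost every $z$.

**Assumption 2 (Strong Convexity).** The function $f_i$ is almost surely $\mu_i$-strongly convex.

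**Assumption 3 (Gradient Variance).** $\mathbb E_{z\sim\mathcal D_i}\|\nabla\ell(w_i^\star,z)\|^2\le\rho_i^2$.

All these constants are positive. Set
$$s_i=\rho_i/\sqrt{n_i},\qquad a_i=s_i/\mu_i,\qquad\kappa_i=L_i/\mu_i\ge1.$$

An *instance* is a loss together with distributions satisfying Assumptions 1–3. For radii $R_i>0$, let $\mathcal C(R_1,\dots,R_m)$ be the set of instances for which some unknown center $w_\circ$ satisfies $\|w_i^\star-w_\circ\|\le R_i$ for all $i$.

The *balanced* setting is that of Yu et al. There $p_i=1/m$ and no parameter depends on $i$, so we drop the index. Their class $\mathcal P(R)$ requires $\|w_i^\star-\bar w^\star\|\le R$ for all $i$. By the triangle inequality,
$$\mathcal C(R/2,\dots,R/2)\subseteq\mathcal P(R)\subseteq\mathcal C(R,\dots,R).\tag{2}$$
Yu et al. do not fix a class for unequal radii. We leave the center free so that the class does not depend on the tuning weights $p_i$.

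The limit $\lambda\to0$ is LocalTrain, where each client minimizes its own $f_i$ and has worst-case error $a^2$. The case $\lambda=\infty$ is GlobalTrain, where all clients use the minimizer of $\sum_if_i$. Formulas at $\lambda=\infty$ are read as limits.

## 4. Convergence Rate Analysis

### 4.1 Effect of Personalization on Statistical Accuracy

In the balanced setting, let $\mathcal R(\lambda)$ be the supremum of $\mathbb E\|\tilde w_j-w_j^\star\|^2$ over all dimensions, all instances in $\mathcal P(R)$ and all clients $j$. Define
$$\chi=\kappa\,\frac{\lambda+\mu}{\lambda+L},\qquad B=\frac{\chi-1}{2\sqrt\chi}\sqrt{R^2+\frac{s^2}{\lambda^2}},\qquad V(\lambda)=\frac{\lambda^2(R+B)^2+s^2}{(\lambda+\mu)^2}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold in the balanced setting, with $m\ge3$. For every $n\ge1$ and $\lambda\in(0,\infty]$,*
$$\max\Big\{\Big(1-\frac2m\Big)\sqrt{V(\lambda)},\ \frac a{\sqrt m}\Big\}\ \le\ \sqrt{\mathcal R(\lambda)}\ \le\ \Big(1+\frac3{\sqrt m}\Big)\Big(\sqrt{V(\lambda)}+\frac{3a}{\sqrt m}\Big).$$
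*In particular, $\mathcal R(\lambda)\to V(\lambda)$ as $m\to\infty$, and for all $m\ge3$,*
$$\mathcal R(\lambda)\asymp\frac{a^2}m+\frac{\kappa(\lambda^2R^2+s^2)}{(\lambda+\mu)(\lambda+L)}.\tag{3}$$

The proof is in Appendix A.2. The term $B$ is a bias of the global model that does not average out over clients. It vanishes when $\kappa=1$.

By (3), GlobalTrain has worst-case error of order $a^2/m+\kappa R^2$, and every $\lambda\ge L$ incurs at least this order. For $R\le n^{-1/2}$, Corollary 1 of Yu et al. prescribes a penalty larger than $L$. When $\rho=\mu$ and $R=n^{-1/2}$, that choice has worst-case error of order $\kappa$ times that of LocalTrain.

### 4.2 Minimax-optimal Statistical Accuracy

We now let every parameter depend on the client. Define
$$b_i^2=\frac{\kappa_i(a_i+R_i)}{a_i+\kappa_iR_i}R_i^2,\qquad\Gamma=\min_{\omega\ge0,\ \sum_i\omega_i=1}\ \sum_{i=1}^m\big(\omega_i^2a_i^2+\omega_ib_i^2\big),\qquad\mathcal E_j=a_j^2\wedge(R_j^2+\Gamma).$$
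We call $b_i$ the *effective radius* of client $i$. Directly from its definition,
$$\tfrac12\big(\kappa_iR_i^2\wedge a_iR_i\big)\le b_i^2\le\kappa_iR_i^2\wedge(R_i^2+a_iR_i).\tag{4}$$
The minimizing weights are $\omega_i=(\theta-b_i^2)_+/(2a_i^2)$, where $\theta$ makes them sum to one. Let $k=(\max_in_i)\wedge\lceil\log(4m)\rceil$.

**Theorem 2.** *Fix any $m\ge1$ and any parameters $(n_i,\rho_i,\mu_i,L_i,R_i)_{i\in[m]}$.*

*(a) Solve Problem (1) with*
$$\lambda_i=\frac{\rho_i}{R_i\sqrt{n_i}},\qquad p_i\propto\omega_i\Big(\frac1{\mu_i}+\frac1{\lambda_i}\Big).$$
*In every dimension and on every instance in $\mathcal C(R_1,\dots,R_m)$,*
$$\mathbb E\|\tilde w_j-w_j^\star\|^2\le6\,\mathcal E_j\qquad\text{for all }j\in[m].$$

*(b) There is a universal $c>0$ with the following property. If $d\ge64k+1$, there is a finitely supported prior on $\mathcal C(R_1,\dots,R_m)$ under which any estimators $\hat w_j$, computed from all the data, satisfy*
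$$\mathbb E\|\hat w_j-w_j^\star\|^2\ge c\,\mathcal E_j\qquad\text{for all }j\in[m].$$
*For every $d\ge3$, the same holds with $c/k^2$ in place of $c$.*

The proof is in Appendix A.3. Each penalty depends only on that client's noise level, sample size and radius. A client with a large effective radius gets weight zero, but it still uses the global model.

**Corollary 1.** *In the balanced setting with $d\ge64k+1$,*
$$\inf_{\hat w_j}\sup_{\mathcal P(R)}\mathbb E\|\hat w_j-w_j^\star\|^2\asymp\frac{\rho^2}{\mu^2mn}+\Psi,\qquad\Psi:=\min\Big\{\kappa R^2,\ \frac{\rho R}{\mu\sqrt n},\ \frac{\rho^2}{\mu^2n}\Big\}.$$
*The same rate holds for the error averaged over clients. Problem (1) attains it with $\lambda=\rho/(R\sqrt n)$.*

The proof is in Appendix A.4. GlobalTrain is rate-optimal for $R\le a/\kappa$, and LocalTrain is rate-optimal for $R\ge a$. At $R=a/\sqrt\kappa$, both have worst-case error of order $a^2$, while the minimax rate is $a^2(1/m+1/\sqrt\kappa)$. An intermediate personalization degree thus beats both endpoints by a factor of order $\sqrt\kappa\wedge m$. The alternative of Chen et al. (2023) does not hold uniformly in $\kappa$.

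**Remark 1 (Main Idea of the Lower Bound).** In mean estimation, a client of radius $R_i$ can hide a shift of the center only of order $R_i$. Lemma 4 shows that a general smooth, strongly convex loss can hide a shift of order $b_i$. We place the client's optimum near a vertex of a thin polytope. The mean of the data selects the vertex, and vertices at the two ends of the polytope generate almost the same distribution of samples.

**Remark 2 (Dimension).** Some condition on $d$ is necessary. If $d=1$, then on $\mathcal P(R)$ we have $f_i'(\bar w^\star+R+x)\ge f_i'(w_i^\star)+\mu x$ for $x\ge0$, and symmetrically on the left. GlobalTrain therefore lies within $R+|\frac1m\sum_if_i'(w_i^\star)|/\mu$ of $\bar w^\star$, and $\kappa$ plays no role.

### 4.3 Data-Driven Choice of the Personalization Degree

The choice $\lambda=s/R$ requires $R$. In the balanced setting, we can replace $R$ by the spread of the fitted models. Let $\hat w=(\hat w_1,\dots,\hat w_m)$ solve the convex problem
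$$\min_w\ \frac1m\sum_if_i(w_i)+2s\,\hat R(w),\qquad\hat R(w)=\Big(\frac1m\sum_i\|w_i-\bar w\|^2\Big)^{1/2}.\tag{5}$$
Comparing optimality conditions shows that $\hat w$ solves Problem (1) with $\lambda=2s/\hat R(\hat w)\in(0,\infty]$. This rule is a form of the discrepancy principle (Morozov, 1966). Like the method of Duan and Wang (2023) it uses an unsquared norm, here taken jointly over all clients.

**Assumption 4 (Fourth Moment).** $\mathbb E_{z\sim\mathcal D_i}\|\nabla\ell(w_i^\star,z)\|^4\le C_4\,n_i\rho_i^4$.

**Theorem 3.** *Suppose Assumptions 1–4 hold in the balanced setting. For every $R$ and every instance in $\mathcal P(R)$, the solution of (5) satisfies*
$$\frac1m\sum_i\mathbb E\|\hat w_i-w_i^\star\|^2\le\Big(5+\frac{C_4}4\Big)\frac{a^2}m+12\,\Psi.$$

The proof is in Appendix A.5. The estimator uses $\rho$, but not $R$, $\mu$ or $L$. The instances behind Theorem 2(b) satisfy Assumption 4 with $C_4=36$. The rate is therefore optimal for every fixed $C_4\ge36$ when $d\ge64k+1$.

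## 5. Communication-Accuracy Trade-off

The quantity $\chi$ is also the factor in the round complexity of Yu et al. (2025, Corollary 2). Consider their gradient iteration with exact local solves,
$$w^{t+1}=w^t-\frac{\lambda+L}L\Big(w^t-\frac1m\sum_iP_i(w^t)\Big),\qquad P_i(w)=\arg\min_u\Big\{f_i(u)+\frac\lambda2\|w-u\|^2\Big\}.$$
We start it at the average of the LocalTrain solutions.

**Corollary 2.** *In the setting of Theorem 1, with $\lambda<\infty$,*
$$\|P_j(w^T)-w_j^\star\|_{L^2}\le2\sqrt{\mathcal R(\lambda)}+a\,e^{-T/\chi}.$$
*For $\lambda=\mu\min\{a/R,m\}$, the mean squared error is $\lesssim a^2/m+\Psi$ once*
$$T\ge\tfrac12\min\{\kappa,\ 1+a/R,\ 1+m\}\log m.$$

The proof is in Appendix B. For $\mu\le\lambda\le L$ we have $\chi\asymp\lambda/\mu$, and (3) becomes
$$\mathcal R(\lambda)\asymp\frac{a^2}m+\frac{a^2}\chi+\chi R^2.$$
A stronger penalty trades communication for accuracy only until $\chi\asymp a/R$. Beyond that point it costs more rounds and increases the bias. We do not claim that these round counts are optimal.

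**Comparison with Existing Literature.** Table 1 compares the guarantees for individual clients.

*Table 1. Per-client guarantees for Problem (1), with rates shown for the balanced setting.*

| Source | Bounded loss and domain | Upper bound | Tight in $\kappa$ | Unequal radii |
|---|---|---|---|---|
| Chen et al. (2023) | required | $\frac1{n\sqrt m}+\frac R{\sqrt n}\wedge\frac1n$ | no | no |
| Yu et al. (2025) | not required | $\big(\frac{a^2}m+\kappa^2R^2\big)\wedge a^2$ | no | no |
| This paper | not required | $\frac{a^2}m+\min\{\kappa R^2,aR,a^2\}$ | yes, for $d\ge64k+1$ | yes |

## 6. Conclusion

We determined the worst-case error of quadratically regularized PFL for every personalization degree. With client-specific tuning, the same formulation is minimax optimal for every client, up to a universal constant. Its statistical advantage over both pooled and local training becomes visible when the losses are ill-conditioned. The case $d=2$, the logarithmic gap in small dimensions, and adaptation to unknown unequal radii remain open.

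## Appendix A. Proof of Statistical Convergence

Let $\xi_i=\nabla f_i(w_i^\star)$. Assumptions 1 and 3 allow differentiation under the expectation. Hence the $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le s_i^2$.

Let $F_i(w)=\min_u\{f_i(u)+\frac{\lambda_i}2\|w-u\|^2\}$ be the Moreau envelope, with minimizer $P_i(w)$. Then $\tilde w_g$ minimizes $\sum_ip_iF_i$, and $\tilde w_i=P_i(\tilde w_g)$. Put
$$\tau_i=\frac{\lambda_i}{\lambda_i+\mu_i},\qquad\alpha_i=\tau_i\mu_i,\qquad\beta_i=\frac{\lambda_iL_i}{\lambda_i+L_i},\qquad\chi_i=\frac{\beta_i}{\alpha_i},\qquad v_i=w_i^\star+\frac{\xi_i}{\lambda_i}.$$
Note that $1/\alpha_i=1/\mu_i+1/\lambda_i$ and $\chi_i\le\kappa_i\wedge(1+\lambda_i/\mu_i)$. For $\lambda_i=\infty$, take $F_i=f_i$ and let $P_i$ be the identity.

We use the following standard facts (see Yu et al., 2025, Lemmas 1 and 2). The function $F_i$ is $\alpha_i$-strongly convex and $\beta_i$-smooth, the map $P_i$ is $\tau_i$-Lipschitz, and for finite $\lambda_i$,
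$$\nabla F_i(w)=\nabla f_i(P_i(w))=\lambda_i(w-P_i(w)).$$

In the lower bounds we describe a separate loss for each client. These combine into one loss $\ell$ by including a label in $z$.

### A.1 Useful Lemmas

**Lemma 1.** *We have $\nabla F_i(v_i)=\xi_i$ and*
$$\|\tilde w_i-w_i^\star\|\le\tau_i\|\tilde w_g-v_i\|.\tag{6}$$
*Moreover, $r_i=\nabla F_i(\tilde w_g)-\xi_i-\alpha_i(\tilde w_g-v_i)$ satisfies*
$$\|r_i\|^2\le(\beta_i-\alpha_i)\langle r_i,\tilde w_g-v_i\rangle.\tag{7}$$

*Proof.* For finite $\lambda_i$ we have $\nabla f_i(w_i^\star)+\lambda_i(w_i^\star-v_i)=0$, so $P_i(v_i)=w_i^\star$. This identity is trivial for $\lambda_i=\infty$, and it gives the first two claims. Inequality (7) is co-coercivity of the gradient of the convex, $(\beta_i-\alpha_i)$-smooth function $F_i-\frac{\alpha_i}2\|\cdot\|^2$. ∎

Call $\nu$ *normal* to a closed convex set $K$ at $\pi\in K$ if $\langle\nu,\pi'-\pi\rangle\le0$ for all $\pi'\in K$.

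**Lemma 2.** *The function $\phi_K(w)=\frac\mu2\|w\|^2+\frac{L-\mu}2\operatorname{dist}(w,K)^2$ is $\mu$-strongly convex and $L$-smooth. If $\nu$ is normal to $K$ at $\pi$, then $\nabla\phi_K(\pi+\nu)=\mu\pi+L\nu$.*

*Proof.* The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex, with $1$-Lipschitz gradient $w-\Pi_Kw$, where $\Pi_K$ is the projection onto $K$. Also $\Pi_K(\pi+\nu)=\pi$. ∎

### A.2 Proof of Theorem 1

Write $\eta=(\chi-1)/(2\sqrt\chi)$ and $Q^2=R^2+s^2/\lambda^2$. Then
$$B=\eta Q,\qquad V=\tau^2\big[(R+B)^2+s^2/\lambda^2\big],\qquad\sqrt{1+\eta^2}=\frac{\chi+1}{2\sqrt\chi}.$$
The last constant is the one in the classical Kantorovich inequality.

#### A.2.1 Global Statistical Error Bound

Completing the square in (7) gives
$$\Big\|\nabla F_i(\tilde w_g)-\xi_i-\frac{\alpha+\beta}2(\tilde w_g-v_i)\Big\|\le\frac{\beta-\alpha}2\|\tilde w_g-v_i\|.$$
Let $x=\|\tilde w_g-\bar v\|$ and $U^2=\frac1m\sum_i\|v_i-\bar v\|^2$, so that $\frac1m\sum_i\|\tilde w_g-v_i\|^2=x^2+U^2$. Average over $i$ and use $\sum_i\nabla F_i(\tilde w_g)=0$ and Cauchy–Schwarz. This yields
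$$\frac{\alpha+\beta}2x-\frac{\beta-\alpha}2\sqrt{x^2+U^2}\le\|\bar\xi\|.$$
As a function of $x$, the left side vanishes at $\eta U$ and has slope at least $\alpha$. Hence $x\le\eta U+\|\bar\xi\|/\alpha$.

We have $\mathbb EU^2\le\frac1m\sum_i\mathbb E\|v_i-\bar w^\star\|^2\le Q^2$ and $\|\bar\xi\|_{L^2}\le s/\sqrt m$. Since $\bar v=\bar w^\star+\bar\xi/\lambda$ and $\alpha\le\lambda$,
$$\|\tilde w_g-\bar w^\star\|_{L^2}\le B+\frac{2s}{\alpha\sqrt m}.\tag{8}$$

#### A.2.2 Local Statistical Error Bound

Replace the dataset of client $j$ by an independent copy. Denote the resulting objects by $F_j',\xi_j',v_j'$, and the resulting global model by $w'$. Define
$$X=\|\tilde w_g-v_j\|_{L^2},\qquad Y=\|w'-v_j\|_{L^2},\qquad G=\|\tilde w_g-w_j^\star\|_{L^2},\qquad\sigma=\|\xi_j\|_{L^2}/\lambda.$$
The vector $w'$ has the law of $\tilde w_g$ and is independent of $\xi_j$, so $Y^2=G^2+\sigma^2$. By (8), $G\le R+B+2s/(\alpha\sqrt m)$. Using $\tau s/\alpha=a$, we obtain
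$$\tau Y\le\sqrt V+\frac{2a}{\sqrt m},\qquad X\le G+\sigma\le\min\{\sqrt2\,Y,\ Y+s/\lambda\}.\tag{9}$$

**Case 1:** $\lambda+\mu\ge\mu\sqrt m$. Then $\tau X\le\tau Y+s/(\lambda+\mu)\le\tau Y+a/\sqrt m$.

**Case 2:** $\lambda+\mu<\mu\sqrt m$. Then $\chi\le\sqrt m$. The function $\sum_iF_i$ is $m\alpha$-strongly convex, and its gradient at $w'$ equals $\nabla F_j(w')-\nabla F_j'(w')$. By Lemma 1 and smoothness,
$$m\alpha\|\tilde w_g-w'\|\le\|\xi_j-\xi_j'\|+\beta\|w'-v_j\|+\beta\|w'-v_j'\|.$$
Since $\|w'-v_j'\|_{L^2}=X\le\sqrt2\,Y$,
$$X\le Y+\frac{\sqrt2\,s}{m\alpha}+\frac\chi m(Y+X)\le\Big(1+\frac3{\sqrt m}\Big)Y+\frac s{\alpha\sqrt m}.$$

In both cases $\tau X\le(1+3/\sqrt m)\tau Y+a/\sqrt m$. Together with (6) and (9), this proves the upper bound.

#### A.2.3 Matching Instances

Let $M=m-1\ge2$, and write $w=(t,y)\in\mathbb R\times\mathbb R^{2+D}$. Choose unit vectors $o_1,\dots,o_M$ with sum zero, supported on the first two coordinates of $y$. Set
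$$w_m^\star=(-R,0),\qquad w_i^\star=\big(R/M,\ R\sqrt{1-M^{-2}}\,o_i\big)\quad(i\le M).$$
These points have norm $R$ and mean zero.

Each sample $z$ is $\pm\rho$ times a basis vector among the last $D$ coordinates, with uniform sign and index. Let $K$ be the cone $\{(t,y):\sqrt\chi\,\|y\|\le t\}$. The losses are
$$\phi_K(w-w_i^\star)+\langle z,w\rangle\quad(i\le M),\qquad\frac\mu2\|w-w_m^\star\|^2+\langle z,w\rangle\quad(i=m).$$
By Lemma 2, this is an instance in $\mathcal P(R)$ with the stated minimizers.

*The envelopes.* For client $m$,
$$P_m(w)-w_m^\star=\tau(w-v_m),\qquad\nabla F_m(w)=\xi_m+\alpha(w-v_m).$$
For $i\le M$, write $w-v_i=\pi+\nu$ with $\pi=\Pi_K(w-v_i)$. Because $K$ is a cone, $\nu$ is normal at every positive multiple of $\pi$. Lemma 2 and the optimality condition for $P_i$ then give
$$P_i(w)=w_i^\star+\frac\alpha\mu\pi+\frac\beta L\nu,\qquad\nabla F_i(w)=\xi_i+\alpha\pi+\beta\nu.$$

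Suppose $\pi+\nu=(t,y)$, and let $H=2\alpha\chi/(\chi+1)\ge\alpha$. We claim that the first coordinate of $\alpha\pi+\beta\nu$ is at most $H(t-\eta\|y\|)$, and that its remaining part is a positive multiple of $y$. There are three cases.

- If $\|y\|\le t/\sqrt\chi$, then $\nu=0$. The first coordinate is $\alpha t=H(t-\eta t/\sqrt\chi)\le H(t-\eta\|y\|)$.
- If $\|y\|\le-t\sqrt\chi$, then $\pi=0$. The first coordinate is $\beta t=H(t+\eta t\sqrt\chi)\le H(t-\eta\|y\|)$.
- Otherwise $\pi=\frac{\sqrt\chi\,t+\|y\|}{\chi+1}\big(\sqrt\chi,\ y/\|y\|\big)$, and substitution gives equality.

In each case the $y$-part of $\pi$ is $y$ times a number in $[0,1]$. This proves the claim.

*The solution.* With probability at least $1-(mn)^2/D$, all samples use distinct coordinates. On this event the $\xi_i$ are orthogonal and have norm $s$.

For $i\le M$ write $v_i=(R/M,y_i)$, and let $\bar y$ be the mean of these $M$ vectors $y_i$. All distances $\|y_i-\bar y\|$ equal the same number $Q'$, where
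$$Q'^2=R^2(1-M^{-2})+(1-M^{-1})s^2/\lambda^2\ge(1-M^{-1})Q^2.$$
For any $y$, we have $MQ'^2=\sum_{i\le M}\langle y_i-y,y_i-\bar y\rangle$. Hence $\sum_{i\le M}\|y-y_i\|\ge MQ'$.

Now let $\tilde w_g=(t,y)$. The claim and the first coordinate of $\sum_i\nabla F_i(\tilde w_g)=0$ give
$$0\le MH\big(t-R/M-\eta Q'\big)+\alpha(t+R).$$
Since $H\ge\alpha$,
$$t+R\ge\frac{MH}{MH+\alpha}\Big(\frac mMR+\eta Q'\Big)\ge R+\frac Mm\eta Q'\ge R+\Big(1-\frac2m\Big)B.$$

Next take the inner product of $\sum_i\nabla F_i(\tilde w_g)=0$ with $\xi_m$, which is orthogonal to $y_i$ and $\xi_i$ for $i\le M$. By the claim, for some $C>0$,
$$C\langle y,\xi_m\rangle+(1-\alpha/\lambda)s^2=0.$$
Thus $\langle y,\xi_m\rangle\le0$, and $\|y-\xi_m/\lambda\|\ge s/\lambda$. It follows that
$$\|\tilde w_m-w_m^\star\|^2=\tau^2\big[(t+R)^2+\|y-\xi_m/\lambda\|^2\big]\ge(1-2/m)^2V.$$
Letting $D\to\infty$ proves the first lower bound.

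For the second, give every client the loss $\frac\mu2\|w\|^2+\langle z,w\rangle$, so that $w_i^\star=0$. From $\sum_i\nabla f_i(\tilde w_i)=0$, the mean of the local models is $-\bar\xi/\mu$. Jensen's inequality gives $\frac1m\sum_i\mathbb E\|\tilde w_i\|^2\ge a^2/m$.

Finally, $\tau^2(1+\eta^2)Q^2\le V\le\tau^2(1+\eta)^2Q^2$. Since $1+\eta^2\ge\chi/4$ and $1+\eta\le\sqrt\chi$, we get $V\asymp\tau^2\chi Q^2$. This proves (3). ∎

### A.3 Proof of Theorem 2

#### A.3.1 Upper Bound

With $\lambda_i=s_i/R_i$, we have $\tau_i=a_i/(a_i+R_i)$ and $\chi_iR_i^2=b_i^2$. Let $x=\tilde w_g-w_\circ$ and $u_i=v_i-w_\circ$. Then $\mathbb E\|u_i\|^2\le2R_i^2$.

Since $p_i\propto\omega_i/\alpha_i$, the optimality condition for $\tilde w_g$ reads
$$x=y-\sum_i\frac{\omega_i}{\alpha_i}r_i,\qquad y:=\sum_i\omega_i\Big(u_i-\frac{\xi_i}{\alpha_i}\Big)=\sum_i\omega_i\Big(w_i^\star-w_\circ-\frac{\xi_i}{\mu_i}\Big).$$
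If $\beta_i=\alpha_i$, then $r_i=0$. Otherwise (7) gives
$$\langle r_i,x\rangle\ge\frac{\|r_i\|^2}{\beta_i-\alpha_i}+\langle r_i,u_i\rangle\ge-\frac{\beta_i-\alpha_i}4\|u_i\|^2.$$
Take the inner product of the optimality condition with $x$, and use $2\langle y,x\rangle\le\|y\|^2+\|x\|^2$. The result is
$$\|x\|^2\le\|y\|^2+\frac12\sum_i\omega_i(\chi_i-1)\|u_i\|^2.$$
Independence and Jensen's inequality give $\mathbb E\|y\|^2\le\sum_i\omega_iR_i^2+\sum_i\omega_i^2a_i^2$. Therefore $\mathbb E\|x\|^2\le\Gamma$, and (6) yields
$$\|\tilde w_j-w_j^\star\|_{L^2}\le\frac{a_j}{a_j+R_j}\big(\sqrt\Gamma+\sqrt2R_j\big).$$
The square of the right side is at most $3(\Gamma+R_j^2)$. Putting all weight on client $j$ and using (4) shows that $\Gamma\le a_j^2+b_j^2\le(a_j+R_j)^2$. The square is thus also at most $(1+\sqrt2)^2a_j^2\le6a_j^2$. This proves (a).

#### A.3.2 Hiding the Center

**Lemma 3.** *Let $k\ge1$ be an integer, and let $(D,\gamma)$ be either $(64k,\frac12)$ or $(2,\frac1{2k^2})$. There are finite sets $U_+,U_-$ of unit vectors in $\mathbb R^D$, and laws $\mathcal Q_u$ on the signed basis vectors, such that:*

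1. *$\langle u,u'\rangle\le1-\gamma$ for all $u\in U_+$ and $u'\in U_-$;*
2. *$\mathcal Q_u$ has mean $u/(8\sqrt k)$;*
3. *the uniform averages of $\mathcal Q_u^{\otimes k}$ over $U_+$ and over $U_-$ coincide.*

*Proof.* **Case 1:** $D=64k$. Let $t$ be the least integer with $2^t>(64e)^k$. Then $2^t\le2(64e)^k<e^{8k}$.

Draw a uniform $t\times D$ matrix over $\mathbb F_2$. A fixed nonempty set of columns sums to zero with probability $2^{-t}$, and there are at most $(eD/k)^k=(64e)^k$ such sets of size at most $k$. So for some matrix, every $k$ columns are linearly independent. Let $S$ be its row space. Any $k$ coordinates of a uniform element of $S$, or of a coset of $S$, are independent uniform bits.

By Hoeffding's inequality, a uniform word lies within Hamming distance $D/4$ of a fixed word with probability at most $e^{-D/8}=e^{-8k}$. Since $|S|<e^{8k}$, some word $x$ is at distance more than $D/4$ from $S$. By linearity, so is every word in $x+S$.

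Map bits to $\pm D^{-1/2}$, and let $U_+$ and $U_-$ be the images of $S$ and $x+S$. This gives property 1. Let $\mathcal Q_u$ be the law of $\operatorname{sign}(u_J)e_J$, with $J$ uniform in $[D]$. Its mean is $u/\sqrt D$, which gives property 2. Given their indices, $k$ draws reveal at most $k$ coordinates of $u$, which gives property 3.

**Case 2:** $D=2$. Let $U_+$ consist of $k+1$ equally spaced unit vectors, and let $U_-$ be its rotation by $\pi/(k+1)$. Property 1 follows from
$$1-\cos\frac\pi{k+1}\ge\frac2{(k+1)^2}\ge\frac1{2k^2}.$$
For $y\in\{\pm e_1,\pm e_2\}$, put $\mathcal Q_u(y)=\frac14\big(1+\langle u,y\rangle/(4\sqrt k)\big)$. This law has the required mean. Each probability under $\mathcal Q_u^{\otimes k}$ is a trigonometric polynomial of degree at most $k$ in the angle of $u$. Its average over any $k+1$ equally spaced angles is its constant term, which gives property 3. ∎

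Let $e_0$ denote the first coordinate direction of $\mathbb R^d$.

**Lemma 4.** *Consider one client with parameters $(n,\rho,\mu,L,R)$ and effective radius $b$. Let $1\le k\le n$, let $(D,\gamma)$ be as in Lemma 3, and let $d\ge D+1$. Suppose $\Delta\ge0$ and $\Delta^2\le\gamma b^2/800$. Then there are one loss and two finitely supported priors, indexed by $\pm$, on data distributions such that:*

1. *every distribution satisfies Assumptions 1–4, with $C_4=36$;*
2. *under prior $\pm$, the population minimizer lies within $R$ of $\pm\Delta e_0$;*
3. *the two marginal laws of the $n$ samples are within total variation distance $e^{-k}$, and are equal if $k=n$.*

*Proof.* By rescaling the loss, assume $\mu=1$, $L=\kappa$ and $\rho=a\sqrt n$. If $\kappa<2$ or $R>a/24$, then (4) gives $b^2\le25R^2$, so $\Delta\le R$. The deterministic loss $\frac12\|w\|^2$ then serves for both priors.

Otherwise, set
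$$r=\frac R2,\qquad g=\frac{\kappa R}2\wedge\frac a{48},\qquad h=r+g\le\frac a{24},\qquad\Delta_0=\frac\Delta{1-1/\kappa}\le2\Delta.$$
By (4), $b^2\le\kappa R^2\wedge\frac{25}{24}aR\le100rg$. Hence
$$2\Delta_0^2\le8\Delta^2\le\gamma rg.\tag{10}$$
Embed $\mathbb R\times\mathbb R^D$ in $\mathbb R^d$, and define
$$K=\operatorname{conv}\Big(\{(\Delta_0,ru):u\in U_+\}\cup\{(-\Delta_0,ru):u\in U_-\}\Big),\qquad\ell(w,z)=\phi_K(w)-\langle z,w\rangle.$$

Prior $\pm$ draws $u$ uniformly from $U_\pm$. Put $q=k/(9n)$ and $A=8\sqrt k\,h/q$. Given $u$, a sample is $z=0$ with probability $1-q$. Otherwise it is $z=(0,AY)$, with $Y\sim\mathcal Q_u$.

*Assumptions.* Lemma 2 gives smoothness and strong convexity. Given $u$,
$$\mathbb Ez=(0,hu),\qquad\mathbb E\|z\|^2=qA^2=576nh^2\le\rho^2.$$
The gradient of the loss at the population minimizer is $\mathbb Ez-z$. Its second moment is at most $\rho^2$, and its norm is at most $2A$. Its fourth moment is therefore at most $4A^2\rho^2\le4\rho^4/q\le36n\rho^4$.

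*Minimizer.* Take $u\in U_+$; the other sign is symmetric. Put $\pi=(\Delta_0,ru)$ and $\nu=\mathbb Ez-\pi=(-\Delta_0,gu)$. For a point $\pi'=(\Delta_0,ru')$ with $u'\in U_+$,
$$\langle\nu,\pi'-\pi\rangle=rg(\langle u,u'\rangle-1)\le0.$$
For $\pi'=(-\Delta_0,ru')$ with $u'\in U_-$, Lemma 3 and (10) give
$$\langle\nu,\pi'-\pi\rangle\le2\Delta_0^2-\gamma rg\le0.$$
So $\nu$ is normal to $K$ at $\pi$, and Lemma 2 gives $\nabla\phi_K(\pi+\nu/\kappa)=\mathbb Ez$. The population minimizer is thus
$$\pi+\nu/\kappa=\big(\Delta,\ (r+g/\kappa)u\big),$$
and $r+g/\kappa\le R$.

*Indistinguishability.* The set of positions of nonzero samples is independent of $u$ and has the same law under both priors. Given such a set of size at most $k$, the two sample laws agree by Lemma 3. The set is larger with probability at most $\binom nkq^k\le(e/9)^k\le e^{-k}$. It is never larger when $k=n$. ∎

#### A.3.3 Lower Bound

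Return to $k$ as defined in Section 4.2. Set $\gamma=1/2$ if $d\ge64k+1$, and $\gamma=1/(2k^2)$ otherwise. Let $\Delta^2=\gamma\Gamma/1600$.

We use Le Cam's inequality: if two equally likely laws are within total variation distance $1/2$, every test between them errs with probability at least $1/4$.

A *Gaussian client with mean $\vartheta$* has loss $\frac{\mu_i}2\|w-ze_0\|^2$, where $z\sim N(\vartheta,\rho_i^2/\mu_i^2)$. It satisfies Assumptions 1–4 with $C_4=36$, and its minimizer is $\vartheta e_0$. The Kullback–Leibler divergence between its sample laws at $\vartheta$ and $-\vartheta$ is $2\vartheta^2/a_i^2$.

**Prior I.** Let $I=\{i:b_i^2<\Gamma/2\}$. If $I$ is nonempty, weights proportional to $a_i^{-2}$ on $I$ show that $\Gamma\le(\sum_{i\in I}a_i^{-2})^{-1}+\Gamma/2$. In all cases,
$$\sum_{i\in I}a_i^{-2}\le2/\Gamma.$$

Draw one uniform sign $\pm$, and generate the clients independently given this sign. Clients in $I$ are Gaussian with mean $\pm\Delta$. Every other client uses prior $\pm$ of Lemma 4 with $k_i=k\wedge n_i$. That lemma applies because $\Delta^2\le\gamma b_i^2/800$, and because lowering $k$ neither raises $D$ nor lowers $\gamma$. Every resulting instance lies in $\mathcal C(R_1,\dots,R_m)$, with center $\pm\Delta e_0$.

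The Gaussian clients contribute total divergence at most $4\Delta^2/\Gamma\le1/800$. By Pinsker's inequality, their total variation distance is at most $1/40$. Every other client has $k_i=n_i$ or $k_i=\lceil\log(4m)\rceil$, and so contributes at most $1/(4m)$. The two laws of the full data are therefore within total variation distance $1/2$.

Suppose $R_j\le\Delta/2$. Then the first coordinate of $w_j^\star$ has the drawn sign and magnitude at least $\Delta/2$. Using the sign of the first coordinate of $\hat w_j$ as a test gives
$$\mathbb E\|\hat w_j-w_j^\star\|^2\ge\frac{\Delta^2}{16}\ge\frac{\gamma\mathcal E_j}{26000},$$
where we used $\mathcal E_j\le R_j^2+\Gamma\le1601\Delta^2/\gamma$.

**Prior II.** Make every client Gaussian with mean $\pm\epsilon_i$, where $\epsilon_i=R_i\wedge(a_i/2)$ and the signs are independent and uniform. These instances lie in the class, with center zero.

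The two sample laws of client $j$ have divergence at most $1/2$, hence total variation distance at most $1/2$. The other clients carry no information about its sign. Its Bayes risk is thus at least $\epsilon_j^2/4$. If $R_j>\Delta/2$, then $R_j^2+\Gamma\le6401R_j^2/\gamma$, so $\mathcal E_j\le6401\epsilon_j^2/\gamma$. The Bayes risk is again at least $\gamma\mathcal E_j/26000$.

Under the equal mixture of Priors I and II, every client has Bayes risk at least $\gamma\mathcal E_j/52000$. This proves (b). ∎

### A.4 Proof of Corollary 1

In the balanced setting, the optimal weights are uniform and $\Gamma=a^2/m+b^2$. By (4), $b^2\ge\Psi/2$. Since also $a^2\ge\frac12(a^2/m+\Psi)$, we have $\mathcal E_j\ge\frac12(a^2/m+\Psi)$.

If $R\ge a$, then $\mathcal E_j\le a^2=\Psi$. If $R<a$, then $R^2\le\Psi$ and $b^2\le2\Psi$, so $\mathcal E_j\le a^2/m+3\Psi$.

Halving $R$ changes $\Psi$ by a factor of at most four. The claim now follows from Theorem 2 and (2). It extends to the averaged error because Theorem 2(b) uses one prior for all clients. ∎

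### A.5 Proof of Theorem 3

Equip $(\mathbb R^d)^m$ with the inner product $\langle x,y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle$ and its norm. Let $J$ be the orthogonal projection that subtracts the mean. Then $\hat R(w)=\|Jw\|$ and $\|Jw^\star\|\le R$. With $g=(\nabla f_i(\hat w_i))_i$, the optimality condition of (5) gives
$$\bar g=0,\qquad\|g\|\le2s,\qquad\langle g,J\hat w\rangle=-2s\|J\hat w\|.$$

Put
$$x=\hat w-w^\star,\qquad h=g-\xi,\qquad Z=(\|\xi\|-2s)_+,\qquad W=\|\bar\xi\|+Z.$$
We have $Z\le\|h\|$ and $\|J\hat w\|\le\|x\|+R$. Therefore
$$\begin{aligned}\langle h,x\rangle&=-\langle\bar\xi,\bar x\rangle+\langle h,J\hat w\rangle-\langle h,Jw^\star\rangle\\&\le\|\bar\xi\|\|x\|+Z\|J\hat w\|+R\|h\|\\&\le W\|x\|+2R\|h\|.\end{aligned}\tag{11}$$

Strong convexity and co-coercivity give $\mu\|x\|^2\le\langle h,x\rangle$ and $\|h\|^2\le L\langle h,x\rangle$. Substituting both into the right side of (11) yields $\langle h,x\rangle^{1/2}\le W/\sqrt\mu+2R\sqrt L$, so
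$$\|x\|^2\le\frac{2W^2}{\mu^2}+8\kappa R^2.$$
Strong convexity, combined first with (11) and then with Cauchy–Schwarz, also gives
$$\|x\|^2\le\frac{W^2}{\mu^2}+\frac{4R\|h\|}\mu,\qquad\|x\|^2\le\frac{\|h\|^2}{\mu^2}.$$
Since $\|h\|_{L^2}\le3s$, these three bounds imply
$$\mathbb E\|x\|^2\le\frac{2\,\mathbb EW^2}{\mu^2}+\min\{8\kappa R^2,\ 12aR,\ 9a^2\}.$$

It remains to bound $\mathbb EW^2$. For i.i.d. centered vectors $\zeta_l$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_{l=1}^n\zeta_l\Big\|^4\le n\,\mathbb E\|\zeta_1\|^4+3n^2\big(\mathbb E\|\zeta_1\|^2\big)^2.$$
Thus $\mathbb E\|\xi_i\|^4\le(C_4+3)s^4$. Moreover,
$$4sZ\le(\|\xi\|^2-4s^2)_+\le\big|\|\xi\|^2-\mathbb E\|\xi\|^2\big|.$$
Independence across clients now gives $\mathbb EZ^2\le(C_4+3)s^2/(16m)$. Hence
$$2\,\mathbb EW^2\le\frac{4s^2}m+4\,\mathbb EZ^2\le\Big(5+\frac{C_4}4\Big)\frac{s^2}m,$$
which completes the proof. ∎

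## Appendix B. Proof in Section 5

*Proof of Corollary 2.* The iteration is gradient descent on $\frac1m\sum_iF_i$ with step size $1/\beta$. It therefore contracts the distance to $\tilde w_g$ by a factor $1-1/\chi$ in each round.

Each LocalTrain solution lies within $\|\xi_i\|/\mu$ of $w_i^\star$, so $\|w^0-\bar w^\star\|_{L^2}\le a$. Since $\tilde w_g$ is the mean of the $\tilde w_i$, we also have $\|\tilde w_g-\bar w^\star\|_{L^2}\le\sqrt{\mathcal R(\lambda)}$. As $P_j$ is $1$-Lipschitz,
$$\|P_j(w^T)-w_j^\star\|_{L^2}\le\sqrt{\mathcal R(\lambda)}+e^{-T/\chi}\big(a+\sqrt{\mathcal R(\lambda)}\big).$$
This proves the first claim.

For $t=\lambda/\mu=\min\{a/R,m\}$, the second term of (3) satisfies
$$\frac{\kappa(t^2R^2+a^2)}{(t+1)(t+\kappa)}\le2a^2\min\Big\{1,\ \frac1t,\ \frac\kappa{t^2}\Big\}\le2\Psi+\frac{2a^2}m.$$
Finally, $\chi\le\kappa\wedge(1+t)$, so the stated $T$ gives $a\,e^{-T/\chi}\le a/\sqrt m$. ∎
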